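# On Strategy-Proof Interdictors in Sequential Shortest Path Interdiction with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an interdictor who repeatedly blocks at most $k$ arcs of a network that he learns from the paths of a fully informed evader. The evader is usually modeled as greedy, although against a greedy interdictor she can do better by planning ahead. We ask whether the interdictor can commit to a learning policy that is *strategy-proof*, meaning that greedy evasion exactly minimizes her expected cumulative loss in every network. We assume that he knows a set of $m$ candidate arcs, with parallel arcs allowed. Regret is measured in units of the damage that optimal interdiction causes in one epoch.

We give a deterministic strategy-proof policy with regret at most $\sum_{j\le k}\binom mj$ for every horizon. Exponential growth is unavoidable: for $m\ge 19k$, a suitable candidate set and a long horizon, every deterministic strategy-proof policy has worst-case regret $2^{\Omega(k)}$. In contrast, for a known horizon $T\ge 2m+2$, a policy that tosses one biased coin is strategy-proof and has regret $m+1$. For $m\ge 19k$ and worst-case candidate sets, this is optimal up to a constant factor even among policies that are not strategy-proof. Without any bound on the size of the network, no strategy-proof policy has a better worst-case guarantee than never blocking an arc.

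## 1. Introduction

In shortest path interdiction, an *interdictor* removes at most $k$ arcs of a network to make the cheapest route of an *evader* as expensive as possible [11]. An optimal choice is called a set of *$k$-most vital arcs*. As is customary, the interdictor is "he" and the evader is "she."

Borrero, Prokopyev and Sauré [4] introduced a sequential version, in which the interdictor discovers arcs and their costs by watching the evader. Their evader is *greedy*: she takes a shortest available path in every epoch. They showed that a greedy interdictor, who blocks $k$-most vital arcs of the network he knows, has finite regret. The approach was later extended to more general interdiction problems [5] and to limited feedback [13].

Ketkov and Prokopyev [12] examined this model from the evader's side. They showed that greedy evasion can be arbitrarily worse than optimal evasion, already over two epochs, and that optimal evasion is $NP$-hard. They also proved that greedy evasion is optimal in one special case: $k=1$, two epochs, no initial information and distinct path costs, against an interdictor who breaks ties using knowledge of the true network.

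Thus the standard interdiction policy gives the evader a reason to abandon the behavior for which it was designed. This suggests two questions. Is there a learning policy against which greedy evasion is optimal? If so, how much regret must it incur? To our knowledge, neither question has been studied.

Related questions have been considered in other models. Gan et al. [7, 8] study followers who deceive a learning leader by imitating another type, and policies to which the leader can commit in response. Our Lemma 2 is an imitation argument of this kind. As in mechanism design with partially verifiable information [9], only some imitations are possible, since the evader can conceal arcs but cannot invent them. Haghtalab et al. [10] induce approximately myopic behavior by delaying the leader's reactions to a follower who discounts the future. Our evader does not discount, and we require exact optimality.

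The closest analogue of our results concerns pay-per-click auctions. There, deterministic truthful mechanisms have regret of order $T^{2/3}$ instead of $\sqrt T$ [2, 6], and randomization removes this gap [1]. Those mechanisms use payments. The interdictor has no payments, and the gap that we find is exponential.

Our contribution is organized as follows.

- In Section 2, we define strategy-proof policies for an interdictor who knows the horizon $T$ and a set of $m$ candidate arcs.
- In Section 3, we give a linear lower bound for all policies. For strategy-proof policies, it holds already on a network with $2k+5$ arcs.
- In Section 4, we prove our main result, an exponential lower bound for deterministic strategy-proof policies.
- In Section 5, we construct a deterministic and a randomized strategy-proof policy.

Section 6 concludes the paper. The table below gives the worst-case regret, in units of the quantity $\Delta(G)$ defined after it. The upper bounds hold for every candidate set. The lower bounds hold for suitable candidate sets whenever $m\ge 19k$.

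| Policies | Upper bound | Lower bound |
|---|---|---|
| Unrestricted | $\min\{T,m\}$ (essentially [4]) | $\Omega(\min\{T,m\})$ |
| Randomized strategy-proof | $\min\{T,2m+1\}$, and $m+1$ if $T\ge 2m+2$ | $\Omega(\min\{T,m\})$ |
| Deterministic strategy-proof | $\min\{T,\sum_{j\le k}\binom mj\}$ | $\frac1{16}\min\{T,(3/2)^{\lfloor k/9\rfloor}-1\}$ |

**Notation.** Fix a node set $N$ with source $s$ and destination $f$, and a set $U$ of $m$ directed *candidate arcs*. Parallel arcs are allowed. A *network* $G=(N,A)$ has $A\subseteq U$ and costs $c_a\ge0$, and it may have isolated nodes. A *path* is a simple $s$–$f$ path, identified with its arc set, and $\ell(P)$ is its cost. A network is *generic* if its paths have distinct costs.

For $I\subseteq U$, the network $G-I$ is obtained by deleting the arcs in $I$. Let $z(G)$ be the cost of a shortest path, with $z(G)=\infty$ if there is none. For a budget $k\ge1$, put

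$$z^*(G)=\max_{|I|\le k}z(G-I),\qquad \Delta(G)=z^*(G)-z(G).$$

For the true network we write simply $z$, $z^*$ and $\Delta$. Every subnetwork $H$ of $G$ satisfies $z(H)\ge z(G)$ and $z^*(H)\ge z^*(G)$.

## 2. Mathematical Model

We use the interaction of [12], except that the interdictor is free to choose his policy. An *instance* consists of a network $G$ and a set $A_0\subseteq A$ of initially known arcs. Each epoch $t\in\{1,\dots,T\}$ has three steps.

1. The interdictor blocks a set $I_t\subseteq A_{t-1}$ with $|I_t|\le k$, for this epoch only.
2. The evader takes a path $P_t$ in $G-I_t$ and loses $\ell(P_t)$.
3. The interdictor observes the arcs of $P_t$ and their costs, so $A_t=A_{t-1}\cup P_t$.

We write $H_t=(N,A_t)$ for the known network and make the following assumptions.

**A1.** The interdictor initially knows $U$, $k$, $T$, and the arcs of $A_0$ with their costs.

**A2.** No set of at most $k$ arcs separates $s$ from $f$ in $G$.

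**A3.** The interdictor commits to a policy $\sigma$, which selects $I_t$ from his observations, possibly at random.

**A4.** The evader knows the instance and $\sigma$, and sees $I_t$ before she moves. She does not know future random draws.

The candidate set in A1 may consist of all ordered pairs of nodes if the network has no parallel arcs. Remark 1 shows that some bound on the size of the network is necessary. Assumption A3 excludes the semi-oracle of [12], who consults the true network.

**Definition 1.** An evasion policy is *greedy* if $\ell(P_t)=z(G-I_t)$ in every epoch. The interdictor *acts greedily* in epoch $t$ if $z(H_{t-1}-I_t)=z^*(H_{t-1})$.

For an evasion policy $\pi$, the expected cumulative loss and the interdictor's *regret* are

$$L^{\sigma,\pi}=\mathbb E\sum_{t=1}^T\ell(P_t),\qquad R^{\sigma,\pi}=Tz^*-L^{\sigma,\pi}.$$

**Definition 2.** A policy $\sigma$ is *strategy-proof* if, in every instance, every greedy evasion policy minimizes $L^{\sigma,\pi}$ over all evasion policies. It is *weakly strategy-proof* if this holds in all generic networks with $A_0=\emptyset$.

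Our policies are strategy-proof, while our lower bounds assume at most weak strategy-proofness. Hence no result depends on how the evader breaks ties.

We write $V^\sigma(G)$ for the expected loss of a greedy evader and $R^\sigma(G)=Tz^*-V^\sigma(G)$ for the corresponding regret, suppressing $A_0$. These values are unambiguous if $G$ is generic or $\sigma$ is strategy-proof. The *idle* policy, which never blocks an arc, is strategy-proof and has regret $T\Delta$. No policy has larger regret.

**Example 1** (adapted from [12]). Let $k=T=2$ and $A_0=\emptyset$. The arcs $(s,u)$, $(u,v)$, $(v,f)$ cost $1$, the arcs $(s,v)$, $(u,f)$ cost $3$, and three parallel arcs $(s,f)$ cost $10$. Suppose that $I_2$ consists of the first and last arcs of $P_1$. The greedy evader loses $3+10$. An evader who takes $s\to u\to f$ and then $s\to v\to f$ loses $4+4$. So this policy is not strategy-proof.

Now let $I_2$ consist of the first arc of $P_1$ only. In any network, a greedy evader who starts with arc $a$ loses $z(G)+z(G-a)$. Every evader must use two different first arcs, so one of her two paths avoids $a$. She therefore cannot lose less than the greedy evader. $\square$

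We need two basic facts. The first is the counting argument behind the finite regret bounds of [4], which applies to any evader.

**Lemma 1.** *If the interdictor acts greedily in epochs $2,\dots,t$, then at most $|A|$ of the first $t$ epochs have loss below $z^*$. If he does so until epoch $T$, then the cumulative loss is at least $Tz^*-|A|\Delta$.*

*Proof.* For $2\le u\le t$, every path in $H_{u-1}-I_u$ costs at least $z^*(H_{u-1})\ge z^*$. Thus a loss below $z^*$ reveals a new arc. Since $A_1\neq\emptyset$, this happens at most $|A|-1$ times after the first epoch. Finally, every loss is at least $z$. $\square$

**Lemma 2.** *Let $\sigma$ be weakly strategy-proof and $A_0=\emptyset$. Let $G^+$ be a generic network with subnetworks $G$ and $G'$ that satisfy A2. Suppose that the shortest path of $G^+-I$ lies in $G$ whenever $|I|\le k$. Then $V^\sigma(G)\le V^\sigma(G')$.*

*Proof.* Greedy evasion produces the same observations in $G^+$ and in $G$, so $V^\sigma(G^+)=V^\sigma(G)$. In $G^+$ the evader may instead imitate the greedy evader of $G'$, with expected loss $V^\sigma(G')$. By weak strategy-proofness, this is at least $V^\sigma(G^+)$. $\square$

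## 3. Basic Limits of Interdiction Policies

Throughout Sections 3 and 4 we take $A_0=\emptyset$. We first hide a bottleneck arc in a long chain, where any policy needs many epochs to find it. We then show that a strategy-proof policy pays for this search even when the chain is absent.

For $n\ge1$, take nodes $s=v_0,v_1,\dots,v_{n+2}=f$. The candidate set $U_n$ consists of the following $6n+2k+4$ arcs:

- a set $C$ of $k-1$ cheap direct arcs $(s,f)$, and $k+1$ expensive direct arcs $(s,f)$;
- two *chain arcs* $a_j,b_j$ from $v_j$ to $v_{j+1}$, for $0\le j\le n+1$;
- four *shortcuts* for each $1\le i\le n$, two from $s$ to $v_i$ and two from $v_{i+1}$ to $f$.

Define

$$\rho(n,T)=\frac1n\sum_{j=0}^{n-1}\min\{j,T\}.$$

Then $\rho(n,T)\ge\frac12\min\{n-1,T\}$, and $\rho(n,T)\to T$ as $n\to\infty$.

**Theorem 1.** *Let $U\supseteq U_n$ and $0<\varepsilon<1/2$. For every policy $\sigma$, possibly randomized, there is a generic network $G$ with $\Delta(G)>0$ and*

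$$R^\sigma(G)\ge(1-2\varepsilon)\,\rho(n,T)\,\Delta(G).$$

*If $\sigma$ is weakly strategy-proof, then $G$ can be chosen with only $2k+5$ arcs.*

*Proof.* Give $U_n$ positive generic costs as follows. The expensive arcs have costs in $(1,1+\varepsilon)$, and all other arcs together cost less than $\varepsilon$. The arcs of $C$ are cheaper than all other arcs, every shortcut is cheaper than every chain arc, and $a_j$ is cheaper than $b_j$.

Let $G_0$ consist of the direct arcs and the chain arcs. For $1\le i\le n$, let $G_i=G_0-\{b_i\}$. Let $G_i^-$ consist of the direct arcs, the arc $a_i$ and the four shortcuts for $i$.

Put $K_i=C\cup\{a_i\}$. In both $G_i$ and $G_i^-$, blocking $K_i$ leaves only the expensive paths. Any other set of at most $k$ arcs leaves a path of cost below $\varepsilon$. Hence

$$z^*(G_i)=z^*(G_i^-)\in(1,1+\varepsilon),$$

and both networks have $0<\Delta<1+\varepsilon$.

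If $I\ne K_i$ and $|I|\le k$, then $I$ misses an arc of $C$ or misses $a_i$. In either case the shortest path of $G_0-I$ avoids $b_i$, so it is also the shortest path of $G_i-I$.

Fix the random draws of $\sigma$. Let $t_i$ be the first epoch in which $K_i$ is blocked against the greedy evader in $G_0$, with $t_i=\infty$ if there is none. The plays in $G_0$ and $G_i$ coincide before epoch $t_i$. A greedy evader never loses more than $z^*$ in an epoch, so the regret in $G_i$ is at least $(1-\varepsilon)\min\{t_i-1,T\}$.

The finite values $t_i$ are distinct. Averaging over $i$ and over the draws gives an index $i$ with

$$R^\sigma(G_i)\ge(1-\varepsilon)\rho(n,T).$$

The first claim follows because $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

For the second claim, let $G^+=G_i\cup G_i^-$ and $|I|\le k$. If an arc of $C$ is open, the shortest path of $G^+-I$ is a direct arc. Otherwise $I$ contains at most one arc outside $C$, so a shortcut is open on each side of $a_i$. Every path that is not a direct arc uses $a_i$, and shortcuts are cheaper than chain arcs. Thus the shortest path again lies in $G_i^-$. Lemma 2 gives $V^\sigma(G_i^-)\le V^\sigma(G_i)$, and so $R^\sigma(G_i^-)\ge R^\sigma(G_i)$. $\square$

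**Remark 1.** By Lemma 1, a greedy interdictor has regret at most $(2k+5)\Delta$ on $G_i^-$. Therefore no tie-breaking rule, even a randomized one, makes greedy interdiction strategy-proof on $U_n$ when $\min\{n-1,T\}>4k+10$.

Moreover, if a policy is strategy-proof on all finite networks, then we may let $n\to\infty$ and $\varepsilon\to0$. The supremum of $R^\sigma/\Delta$ over networks with $2k+5$ arcs is then $T$, the same as for the idle policy. $\square$

## 4. Analysis of Deterministic Policies

In this section we construct networks in which the optimal blocking set encodes a binary word $x$. When the interdictor tries a wrong word, the greedy evader reveals one wrong coordinate. An unrestricted interdictor can therefore find $x$ quickly.

However, which coordinate is revealed depends on arbitrarily small cost differences. We show that a deterministic strategy-proof policy must try the same set of words regardless of these differences. A counting argument then shows that this set is exponentially large for some $x$.

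**The base network.** Let $k\ge9$ and $\kappa=\lfloor k/9\rfloor$. A *bundle* is a set of parallel arcs. For each $b\in\{0,1\}$, a *gadget* has four bundles of nominal cost $0$:

- $X_b$, with two arcs and tail $s$;
- $Y_b$, with four arcs;
- $Z_b$, with two arcs and head $f$;
- $E_b$, with one arc, called a *marker*.

All other endpoints of these bundles are distinct new nodes. The bundles are joined by thirteen *connectors*, each consisting of ten parallel arcs. A connector leaves a bundle at its head and enters a bundle at its tail.

| Connector | $s\to Y_b$ | $Y_b\to f$ | $X_b\to Y_b$ | $Y_b\to Z_b$ | $X_b\to E_b$ | $E_b\to Z_b$ | $Y_0\to Y_1$ |
|---|---|---|---|---|---|---|---|
| Nominal cost | $1+b$ | $2-b$ | $b$ | $1-b$ | $1$ | $1$ | $0$ |

The gadget expresses covering constraints through short paths, an idea familiar from hardness proofs for length-bounded cuts [3].

The base network $B$ consists of $\kappa$ gadgets that share only $s$ and $f$, together with $k-9\kappa$ direct arcs $(s,f)$ of nominal cost $2$ and $k+1$ direct arcs of nominal cost $3$. The latter ensure A2. We write $X_{j,b}$, and so on, for the bundles of gadget $j$.

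For $q\in\{0,1\}^\kappa$, let $K_q$ consist of the direct arcs of nominal cost $2$ and the arcs of

$$X_{j,q_j}\cup Z_{j,q_j}\cup Y_{j,1-q_j}\cup E_{j,1-q_j},\qquad j=1,\dots,\kappa. \tag{1}$$

Note that $|K_q|=k$.

**Links.** The candidate set also contains the following $4\kappa$ single arcs, called *links*, where $b,b'\in\{0,1\}$:

- $s\to E_{1,b}$ and $E_{\kappa,b}\to f$, of nominal cost $1.2$;
- $E_{j,b}\to E_{j+1,b'}$ for $1\le j<\kappa$, of nominal cost $0.1/\kappa$.

For $p\in\{0,1\}^\kappa$, let $P^p$ be the path that visits the markers $E_{1,p_1},\dots,E_{\kappa,p_\kappa}$ and otherwise uses only links. Let $D_p$ be its set of links.

We obtain the actual costs of base arcs and links by adding positive perturbations whose total is below $0.01/\kappa$. We choose them so that the resulting list $\Gamma$ of costs is linearly independent over $\mathbb Q$.

**Exits.** Finally, for each $j$ and $b$, the candidate set contains two parallel *exits* from the head of $X_{j,b}$ to $f$. A path through an exit consists of an arc of $X_{j,b}$ and the exit. The cost of the cheaper such path is the *price* of the exit. We specify the cost of an exit through its price, which always lies in $(2.7,2.8)$.

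Each gadget has $148$ arcs. The resulting candidate set $U'_k$ therefore has

$$148\kappa+4\kappa+4\kappa+(k-9\kappa)+(k+1)\le19k$$

arcs.

**Lemma 3.** *Let $x\in\{0,1\}^\kappa$. Let $G$ consist of $B$, one or both exits of $X_{j,x_j}$ for each $j$, and either no links or the links $D_p$ for a single word $p$. Assume that the prices are distinct, and let $|I|\le k$. Then the shortest path of $G-I$ is as follows.*

*(a) If $I$ is not one of the sets $K_q$, it is the shortest path of $B-I$ and costs less than $2.01$.*

*(b) If $I=K_q$ and $G$ contains $D_q$, it is $P^q$.*

*(c) If $I=K_q$ with $q\ne x$ and $G$ does not contain $D_q$, it is the cheaper path through the lowest-priced exit among the gadgets $j$ with $q_j\ne x_j$.*

*(d) If $I=K_x$ and $G$ does not contain $D_x$, it lies in $B$ and has cost in $(3,3.01)$.*

*Proof.* Suppose that $I$ meets every path of $B$ of nominal cost $2$. We show that $I=K_q$ for some $q$. Clearly, $I$ contains the $k-9\kappa$ direct arcs of that cost.

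Consider a gadget in which $I$ has at most nine arcs. Every connector of this gadget has an open arc. Each of the bundle sequences

$$(X_b,Y_b),\qquad (Y_b,Z_b),\qquad (X_b,E_b,Z_b),\qquad (Y_0,Y_1)$$

extends by connectors to paths of nominal cost $2$. So $I$ contains an entire bundle from each sequence.

If $Y_b\not\subseteq I$, then $I$ contains the four arcs of $X_b\cup Z_b$. If $Y_b\subseteq I$, then $I$ contains at least five arcs of the four bundles with index $b$, and it contains exactly five only if these are $Y_b\cup E_b$. The second case occurs for at least one $b$. Hence $I$ has exactly nine arcs in the gadget, and they have the form (1).

It follows that every gadget contains at least nine arcs of $I$. Since $|I|\le k$, every gadget contains exactly nine, and $I=K_q$ for some $q$.

In case (a), therefore, $B-I$ has a path of cost below $2+0.01/\kappa$. A path through an exit costs more than $2.7$. A path through a link contains a marker. The arc before its first marker and the arc after its last marker each have nominal cost $1$ if they belong to a connector, and $1.2$ if they are links. If both belong to connectors, the path also contains a link between two markers. So the path costs at least $2+0.1/\kappa$. This proves (a).

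Now let $I=K_q$. The only paths of $B-K_q$ are the remaining direct arcs and the paths $s\to Y_{j,q_j}\to f$. They all have nominal cost $3$. The exits of gadget $j$ can be used exactly when $q_j\ne x_j$.

The only open marker in gadget $j$ is $E_{j,q_j}$. Since $X_{j,q_j}$ and $Z_{j,q_j}$ are blocked, a path can enter and leave this marker only through links. Consequently, a path that uses a link must be $P^q$, and this path exists exactly when $G$ contains $D_q$. Since $\ell(P^q)<2.51$, statements (b)–(d) follow. $\square$

**Theorem 2.** *Let $k\ge9$ and $U\supseteq U'_k$, where $|U'_k|\le19k$. For every $T$ and every deterministic weakly strategy-proof policy $\sigma$, there is a generic network $G$ with $\Delta(G)>0$ in which, against the greedy evader, $\sigma$ fails to block a set of $k$-most vital arcs in at least*

$$r=\min\{T,(3/2)^{\lfloor k/9\rfloor}-1\}$$

*epochs. Moreover, $R^\sigma(G)\ge r\Delta(G)/16$.*

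*Proof.* **Step 1: prices whose order does not affect the rounded loss.** Choose $\gamma\in(2.7,2.8)$ outside the rational span of $\Gamma$. Let $\Omega$ be the finite set of all sums of $T$ numbers, each of which is either $\gamma$ or the cost of a path in $U'_k$ without exits. Let $g>0$ be the least distance between distinct elements of $\Omega$. Choose $\varepsilon>0$ with $T\varepsilon<g$ and $\gamma+\varepsilon<2.8$.

For a large integer $h$, choose sets $W_1,\dots,W_h\subset(\gamma,\gamma+\varepsilon)$ of $\kappa$ numbers each. We require every element of $W_i$ to be smaller than every element of $W_{i+1}$. We also require these numbers, together with $\Gamma$, to be linearly independent over $\mathbb Q$.

Let $x\in\{0,1\}^\kappa$, let $D$ be empty or one of the sets $D_p$, and let $w=(w_1,\dots,w_\kappa)$ be an ordering of some $W_i$. The network $G(x,D,w)$ consists of $B$, the links $D$, and one exit of $X_{j,x_j}$ with price $w_j$ for each $j$. We use the first of the two parallel exits if $i$ is odd, and the second if $i$ is even.

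Let $V(x,D,w)$ be the loss of the greedy evader in this network. Define the *rounded loss* $\bar V(x,D,w)$ by replacing her loss with $\gamma$ in each epoch in which she uses an exit. By Lemma 3, her true loss in such an epoch is one of the prices. Thus

$$\bar V(x,D,w)\in\Omega,\qquad 0\le V(x,D,w)-\bar V(x,D,w)<g. \tag{2}$$

Suppose that $w$ orders $W_i$ and $w'$ orders $W_{i+1}$. The union of $G(x,D,w)$ and $G(x,D,w')$ is a network on $U$. It is generic because its arc costs are linearly independent. By Lemma 3, its shortest path after blocking at most $k$ arcs never uses an exit priced by $w'$. Lemma 2 gives $V(x,D,w)\le V(x,D,w')$. By (2) and the definition of $g$,

$$\bar V(x,D,w)\le\bar V(x,D,w'). \tag{3}$$

Fix one ordering $w^i$ of each $W_i$. For each pair $(x,D)$, the sequence $\bar V(x,D,w^i)$ is nondecreasing in $i$ and changes fewer than $|\Omega|$ times. The number of pairs is finite, and neither it nor $\Omega$ depends on $h$. So for large $h$ there is an index $1<i<h$ such that

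$$\bar V(x,D,w^{i-1})=\bar V(x,D,w^{i+1})\quad\text{for all }(x,D).$$

From now on we use only orderings of this set $W_i$. By (3),

$$\bar V(x,D,w)\ \text{does not depend on the ordering }w. \tag{4}$$

**Step 2: the order does not affect which words are tried.** Let $Q(x,w)$ be the set of words $q$ such that $\sigma$ blocks $K_q$ in some epoch against the greedy evader in $G(x,\emptyset,w)$. We claim that $Q(x,w)$ does not depend on $w$.

Suppose that $p\in Q(x,w)\setminus Q(x,w')$. By Lemma 3, adding the links $D_p$ changes the greedy response to $K_p$ and to no other blocking set. Hence the play in $G(x,D_p,w')$ is the same as in $G(x,\emptyset,w')$, and it uses no link. The play in $G(x,D_p,w)$ agrees with the play in $G(x,\emptyset,w)$ until $K_p$ is blocked, and then the evader uses $P^p$.

Each rounded loss has a unique expression as a rational combination of $\gamma$ and the elements of $\Gamma$. In this expression, the coefficient of the cost of a link is the number of times the link is used. Therefore $\bar V(x,D_p,w)\ne\bar V(x,D_p,w')$, which contradicts (4). This proves the claim, and we write $Q(x)$ for the common set.

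**Step 3: counting.** If $x\notin Q(x)$ for some $x$, then $\sigma$ never blocks $K_x$ in $G(x,\emptyset,w)$. Suppose now that $x\in Q(x)$ for all $x$.

Fix $S\subseteq\{1,\dots,\kappa\}$ and $a\in\{0,1\}^S$. Choose an ordering $w^S$ that assigns the $|S|$ lowest prices to the gadgets in $S$. Consider the networks $G(x,\emptyset,w^S)$ for all words $x$ with $x|_S=a$.

These networks have the same exits, with the same costs, in the gadgets of $S$. By Lemma 3(a) and (c), the greedy response to $I$ is the same in all of them unless $I=K_q$ with $q|_S=a$. So their plays coincide until such a set is first blocked. This does happen, since $x\in Q(x)$. Let $q(S,a)$ be the word of that first set. Then

$$q(S,a)\in Q(x)\quad\text{for every }x\text{ with }x|_S=a.$$

Let $x(S,a)$ be the word that equals $a$ on $S$ and differs from $q(S,a)$ in every other coordinate. The pair $(x(S,a),q(S,a))$ determines $S$, which is the set of coordinates where the two words agree. It then also determines $a$. There are $3^\kappa$ choices of $(S,a)$, so

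$$\sum_{x\in\{0,1\}^\kappa}|Q(x)|\ge3^\kappa.$$

Hence $|Q(x)|\ge(3/2)^\kappa$ for some $x$.

In both cases we have a network $G=G(x,\emptyset,w)$ with $I_t\ne K_x$ in at least $r$ epochs. By Lemma 3, $z^*(G)\in(3,3.01)$, and the loss in each of these epochs is below $2.8$. No epoch has loss above $z^*(G)$. Thus $R^\sigma(G)\ge0.2r\ge r\Delta(G)/16$. $\square$

**Remark 2.** The proofs of Theorems 1 and 2 never use the restriction $I_t\subseteq A_{t-1}$. Both bounds remain valid if the interdictor may block candidate arcs that he has not seen. Also, irrational costs are only a convenience. The proof of Theorem 2 needs to exclude only finitely many integer relations among the chosen numbers, and this can be done with rational numbers. $\square$

## 5. Strategy-Proof Policies for the Interdictor

In this section the candidate set $U$ and the initial information $A_0$ are arbitrary.

### 5.1. A deterministic policy

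Let $\mu=\sum_{j\le k}\binom mj$. List the subsets of $U$ with at most $k$ elements as $J_1,\dots,J_\mu$, in order of nondecreasing size.

> **Algorithm 1.**
>
> 1. In epoch $t\le\mu$, block $I_t=J_t\cap A_{t-1}$.
> 2. In epoch $t>\mu$, act greedily.

The evader can keep an arc open by concealing it. The following proof shows that any saving obtained in this way has already been paid for in an earlier epoch.

**Theorem 3.** *Algorithm 1 is strategy-proof for all horizons $T$ simultaneously, and its regret is at most $\min\{T,\mu\}\Delta$. Against a greedy evader, it blocks a set of $k$-most vital arcs of $G$ in every epoch $t>\mu$.*

*Proof.* Put $\beta_u=z(G-J_u)$ for $u\le\mu$, and $\beta_u=z^*$ for $u>\mu$. Say that a path $P$ of $G$ *fits* an index $u\le\mu$ if $P\cap J_u=\emptyset$. Say that it fits an index $u>\mu$ if $\ell(P)\ge z^*$. In both cases $\ell(P)\ge\beta_u$.

We claim that, for every evader and every $t$, the paths $P_1,\dots,P_t$ can be assigned bijectively to the indices $1,\dots,t$ so that every path fits its index. The claim is trivial for $t=0$. Take such an assignment for $t-1$. If $t\le\mu$ and $I_t=J_t$, assign $P_t$ to $t$.

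Otherwise, either $t>\mu$ or $I_t$ is a proper subset of $J_t$. In both cases $I_t=J_u$ for some $u<t$ with $u\le\mu$. Let $P$ be the path assigned to $u$. Then $P\subseteq A_{t-1}$ and $P\cap I_t=\emptyset$.

If $t\le\mu$, this gives $P\cap J_t=P\cap I_t=\emptyset$. If $t>\mu$, it gives

$$\ell(P)\ge z(H_{t-1}-I_t)=z^*(H_{t-1})\ge z^*.$$

Thus $P$ fits $t$. The new path $P_t$ avoids $I_t=J_u$, so it fits $u$. Assigning $P$ to $t$ and $P_t$ to $u$ completes the induction.

Consequently, every evader loses at least $\sum_{t\le T}\beta_t$. A greedy evader loses $z(G-I_t)\le\beta_t$ in each epoch $t$. She is therefore optimal, and she loses exactly $\beta_t$ in each epoch. The remaining statements follow because $z\le\beta_t\le z^*$ for all $t$, and $\beta_t=z^*$ for $t>\mu$. $\square$

By summation by parts, greedy evasion also minimizes every weighted sum of losses with nonnegative nonincreasing weights. Algorithm 1 thus remains strategy-proof for an evader with an unknown discount factor.

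### 5.2. A randomized policy

The next policy learns greedily and then stops blocking shortly before the end. The stopping time is chosen so that a greedy evader saves $(m+1)\Delta$ in expectation relative to $Tz^*$, however the learning went. Savings obtained during learning reduce the number of unblocked epochs at the end.

Let $T\ge2m+2$ and $\tau=T-m-1$. When acting greedily, the policy keeps the previous blocking set whenever that set is still optimal in the known network.

> **Algorithm 2.**
>
> 1. Block nothing in epoch $1$, and act greedily in epochs $2,\dots,\tau$.
> 2. Let $y=z(H_\tau)$ and $y^*=z^*(H_\tau)$. If $y<y^*<\infty$, put
> $$\theta=\frac{\tau y^*-\sum_{t\le\tau}\ell(P_t)}{y^*-y}.$$
> If $\theta$ is undefined or lies outside $[0,m]$, act greedily until the end and skip Steps 3 and 4.
> 3. Draw $\nu\in\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ with $\mathbb E\nu=\theta$, and act greedily in the next $\nu$ epochs.
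> 4. If the loss in each of these $\nu$ epochs is at least $y^*$, block nothing in the remaining epochs. Otherwise, act greedily until the end.

The policy tosses one coin. It solves one shortest path problem and at most one $k$-most vital arcs problem per epoch. It uses $U$ only through the bound $|A|\le m$.

**Theorem 4.** *For a known horizon $T\ge2m+2$, Algorithm 2 is strategy-proof, and $R^\sigma(G)=(m+1)\Delta(G)$ in every instance.*

*Proof.* Put

$$\beta=\tau z^*+(m+1)z=Tz^*-(m+1)\Delta.$$

We first show that every evader has expected loss at least $\beta$. Condition on the first $\tau$ epochs. In any play in which the interdictor acts greedily until the end, Lemma 1 gives a loss of at least

$$Tz^*-m\Delta=\beta+\Delta. \tag{5}$$

This settles the case in which Step 3 is skipped.

Otherwise let $\xi=\nu-\theta$, so that $|\xi|<1$ and $\mathbb E\xi=0$. The loss in the first $\tau$ epochs equals $\tau y^*-\theta(y^*-y)$. If blocking stops in Step 4, the total loss is at least

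$$
\begin{aligned}
&\tau y^*-\theta(y^*-y)+\nu y^*+(m+1-\nu)z\\
&\qquad=(\tau+\xi)y^*+\theta y+(m+1-\nu)z\\
&\qquad\ge(\tau+\xi)z^*+(m+1-\xi)z=\beta+\xi\Delta.
\end{aligned}\tag{6}
$$

Here we used $y^*\ge z^*$, $y\ge z$, $\tau+\xi>0$ and $\theta\ge0$. If blocking does not stop, the bound $\beta+\xi\Delta$ follows from (5). Taking expectations shows that the expected loss is at least $\beta$.

Now consider any greedy evader. She reveals a shortest path in epoch $1$, so $y=z$. At most $m-1$ later epochs reveal a new arc. Hence some epoch $u$ with $2\le u\le m+1\le\tau$ reveals none. For this epoch,

$$z^*\ge z(G-I_u)=\ell(P_u)\ge z^*(H_{u-1})\ge z^*.$$

It follows that $z^*(H_t)=z^*$ for all $t\ge u-1$, and that $I_u$ is optimal in each of these known networks. The interdictor therefore keeps $I_u$ for as long as he acts greedily, and the loss in each such epoch is $z^*=y^*$.

If $\Delta=0$, the total loss is $Tz^*=\beta$. If $\Delta>0$, every loss lies in $[z,z^*]$, so Lemma 1 gives $\theta\in[0,m]$. Blocking then stops in Step 4, and the total loss equals the bound in (6). Its expectation is $\beta$. $\square$

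For $T\le2m+1$, the idle policy is strategy-proof with regret $T\Delta$. So regret at most $\min\{T,2m+1\}\Delta$ is attainable for every known horizon. For $m\ge19k$, Theorem 1 with $n=\lfloor(m-2k-4)/6\rfloor$ matches this bound up to a constant factor.

**Corollary 1.** *Let $r_{\rm det}(m)$ be the infimum of the numbers $r$ such that, for every set of $m$ candidate arcs and all $k$ and $T$, some deterministic strategy-proof policy has regret at most $r\Delta$ in every instance. Define $r_{\rm rand}(m)$ in the same way for randomized policies. Then*

$$r_{\rm det}(m)=2^{\Theta(m)}\qquad\text{and}\qquad r_{\rm rand}(m)=\Theta(m).$$

*Proof.* Theorem 3 gives $r_{\rm det}(m)\le2^m$. Theorem 2 with $k=\lfloor m/19\rfloor$ and large $T$ gives the lower bound. The randomized bounds were derived just above. $\square$

**Remark 3.** Exact optimality of greedy evasion is essential in Theorem 2. If we set $\nu=\lceil\theta\rceil$ in Algorithm 2, the policy becomes deterministic and $0\le\xi<1$. The proof of Theorem 4 then shows that the regret is at most $(m+1)\Delta$, and that no evader improves on a greedy one by more than $\Delta$ in total. Removing this last gain deterministically is what requires exponential regret. $\square$

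## 6. Conclusions

Greedy evasion can be made optimal for a far-sighted evader, provided that the interdictor can commit to a policy and knows a finite set of candidate arcs. With a known horizon and one random draw, the regret guarantee rises only from $m\Delta$ to $(m+1)\Delta$. With deterministic policies, the worst-case regret is exponential.

Strategy-proofness makes the evader's behavior predictable, but it need not increase her loss. By Theorem 1, a strategy-proof interdictor must incur large regret even on some small networks that a greedy interdictor learns quickly.

Two questions remain open. First, for fixed $k$ our bounds on the deterministic regret are $\Omega(m)\Delta$ and $O(m^k)\Delta$, which match only for $k=1$. Second, Algorithm 2 needs the horizon, while Algorithm 1 does not. We do not know whether a randomized policy can be strategy-proof for all horizons simultaneously with regret at most $\mathrm{poly}(m)\,\Delta$, uniformly in $k$.
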